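\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\begin{document}

\title{Limits of numerical stability for extensive entropies of densities in several variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Steinbrecher and Sonnino proved that the Shannon, R\'enyi and generalized R\'enyi entropies tolerate a small $L^1$ error $\eps$ in the density once suitable Lebesgue norms are kept bounded. We ask whether another extensive entropy can do better. For densities on a product of $N$ Euclidean spaces, we consider all extensive entropies that share the nested symmetry of the generalized R\'enyi entropies. Suppose that, under bounds of arbitrary size on a fixed finite list of anisotropic norms, the error of such an entropy is $o(\eps\log^2(1/\eps))$ uniformly near each step density. We prove that on step densities it is a linear combination of $N$ conditional Shannon entropies. Hence no nonzero entropy of this class improves on the rate $\eps\log(1/\eps)$. Both thresholds are attained, the second by an infinite-dimensional family when $N\ge2$. The nested symmetry cannot be weakened to invariance in each variable separately. For $N\ge2$ we construct a nonzero extensive functional with this weaker symmetry that is finite and locally Lipschitz on all densities, without any stabilizing condition.
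\end{abstract}

\section{Introduction}

An entropy is often computed from a probability density function (PDF) that is known only up to an $L^1$ error $\eps$. Steinbrecher and Sonnino \cite{SS} treated this computation as an ill-posed problem. They showed that bounds on finitely many Lebesgue norms, called \emph{stabilizing conditions}, restore the continuity of the Boltzmann--Shannon entropy (BSE), the R\'enyi entropy (RE) and the generalized R\'enyi entropy (GRE). The last of these is built from anisotropic norms on a product of $N$ spaces \cite{SS,GRE}. All three are extensive, that is, additive on independent systems. The BSE needs two stabilizing conditions where an RE needs one, and in this sense it is the more sensitive quantity.

These results leave open the choice of the entropy. Extensive entropies form a large vector space, which contains mixtures of GREs and their derivatives with respect to the parameters. Some member of this space might, through cancellations, respond to errors more mildly than the familiar ones. In this work we determine how much can be gained in this way.

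Several characterizations of entropies are related to this question. Lesche \cite{Lesche} separated the BSE from the RE by a stability requirement that is uniform in the number of states. Additivity and a requirement of this kind, asymptotic continuity, underlie the uniqueness theorem of \cite{DHR}. That method passes to high tensor powers, so it needs to know how the error bound grows with the size of the system. We assume nothing about this growth.

For $N=1$, a symmetric extensive entropy is an additive functional of the law of $\log\rho$ under convolution. The closest precedent for our result is the theorem of Mattner \cite{Mattner}: additive functionals that are continuous in polynomially weighted total variation are combinations of cumulants (see also \cite{RS,Cerda}). It does not apply here. The stabilizing conditions control exponential moments of $\log\rho$, so they admit many more functionals, including the RE. Under monotonicity axioms, additive statistics were classified in \cite{MPST} and conditional entropies in \cite{RHT}. We use neither monotonicity nor concavity, and we allow any $N$.

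Our main result, Theorem \ref{thm:main}, concerns extensive entropies with the \emph{nested symmetry} of the GRE, under any finite list of stabilizing conditions of the type used in \cite{SS}. An error rate is required to hold uniformly near each step PDF, for every size of the stabilizing bounds. We show that the rate $o(\eps\log^2(1/\eps))$ forces the entropy to agree on step PDFs with a combination of conditional BSEs. The rate $o(\eps\log(1/\eps))$ forces it to vanish. Thus the BSE and its conditional versions, once stabilized, are the most stable entropies of the class.

Our second result, Theorem \ref{thm:example}, shows that this barrier depends on the symmetry. If $N\ge2$ and only the product symmetry recorded in \cite{SS} is required, there is a nonzero extensive functional that is locally Lipschitz without any stabilizing condition.

The proof of the lower bound turns the entropy into a linear functional on a ring of convolution quotients. Multiplying this functional by elements of the ring produces entropies in $N-1$ variables with the same error rate, which permits an induction. Convolution quotients go back to \cite{RS,Mattner}, and the iterated conditional laws that we use resemble Vershik's towers of measures \cite{Vershik}. We also use the dyadic limit of Hyers \cite{Hyers} and a form of the Gelfand--Hille theorem \cite{Hille}. The example rests on a tensor norm whose multiplicativity is known from XOR games and communication complexity \cite{CSUU,LSS}.

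Section \ref{sec:def} defines the symmetries and the rates. Section \ref{sec:lower} states the lower bound and shows that it is sharp. Section \ref{sec:example} gives the locally Lipschitz example. The longer proofs are collected in Appendix \ref{sec:app}.

\section{Extensive entropies and their rates of stability}\label{sec:def}

\subsection{Definitions and notations}

A phase space is a product $\Omega=\Omega_1\times\dots\times\Omega_N$ of Euclidean spaces with Lebesgue measure. The number $N$ is fixed, and the dimensions are arbitrary positive integers. A \emph{step function} is a finite linear combination of indicators of sets $E_1\times\dots\times E_N$, where each $E_k\subset\Omega_k$ has finite measure. Null sets are ignored throughout.

By an \emph{entropy} we mean any real functional $S$ on the step PDFs of all these phase spaces. If a functional is defined on more PDFs, our lower bounds apply to its restriction. As in \cite{SS}, $S$ is \emph{extensive} if
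\[
S[\rho\otimes\sigma]=S[\rho]+S[\sigma],
\]
where the $k$th variable of $(\rho\otimes\sigma)(x,y)=\rho(x)\sigma(y)$ is the pair $(x_k,y_k)$.

We write $Z_w[\rho]=\int\rho^w$ and $S_{cl}[\rho]=-\int\rho\log\rho$. For $\q\in(0,\infty)^N$ put
\begin{equation}\label{eq:N}
N_{\q}[\rho]=\int dx_1\left[\int dx_2\cdots\left[\int dx_N\,\rho^{q_N}\right]^{q_{N-1}}\cdots\right]^{q_1}.
\end{equation}
The GRE is $(1-q_N)^{-1}\log N_{\q}[\rho]$, where $q_N\ne1$. Let $\rho_{(k)}$ be the marginal PDF of $x_1,\dots,x_k$. The \emph{conditional BSEs} are
\[
H_1[\rho]=S_{cl}[\rho_{(1)}],\qquad H_k[\rho]=S_{cl}[\rho_{(k)}]-S_{cl}[\rho_{(k-1)}]\quad(2\le k\le N).
\]

\subsection{Symmetry properties}

A \emph{triangular map} $\Phi:\Omega\to\Omega'$ is a measurable map
\[
\Phi(x)=\bigl(\Phi_1(x_1),\Phi_2(x_1,x_2),\dots,\Phi_N(x_1,\dots,x_N)\bigr)
\]
in which $\Phi_k$, for fixed $x_1,\dots,x_{k-1}$, is a measure preserving bijection $\Omega_k\to\Omega_k'$. It is a \emph{product map} if each $\Phi_k$ depends on $x_k$ only.

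\begin{definition}
An entropy has \emph{nested symmetry} if $S[\rho\circ\Phi]=S[\rho]$ for every triangular map such that $\rho$ and $\rho\circ\Phi$ are step PDFs. It has \emph{product symmetry} if this holds for product maps.
\end{definition}

The two notions coincide for $N=1$. The product symmetry of the GRE is stated in \cite{SS}. Changing variables in Eq.~(\ref{eq:N}) from the innermost integral outwards shows that every GRE has nested symmetry. So does every $H_k$.

\subsection{Stabilizing conditions and rates}

Fix a finite set $Q\subset(0,\infty)^N$. For $A\ge1$ let $\cK_A$ be the class of step PDFs that satisfy the stabilizing conditions
\[
N_{\q}[\sigma]\le A\qquad(\q\in Q).
\]
The conditions imposed in \cite{SS} on the BSE, RE and GRE are all of this form. For a step PDF $\rho$ and $r>0$ put
\[
\omega_{\rho,r,A}(\eps)=\sup\bigl|S[\sigma]-S[\sigma']\bigr|.
\]
The supremum is over $\sigma,\sigma'\in\cK_A$ that lie within $L^1$ distance $r$ of $\rho$ and satisfy $\|\sigma-\sigma'\|_1\le\eps$.

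\begin{definition}\label{def:rate}
The entropy $S$ has \emph{local rate} $o(f)$ under $Q$ if, for every step PDF $\rho$ and every $A\ge1$, there is $r>0$ such that $\omega_{\rho,r,A}(\eps)=o(f(\eps))$ as $\eps\to0$.
\end{definition}

The radius and the speed of convergence may depend on $\rho$ and $A$ in any way.

\section{Lower bounds for entropies with nested symmetry}\label{sec:lower}

\subsection{The two thresholds}

\begin{theorem}\label{thm:main}
Let $N\ge1$, let $Q\subset(0,\infty)^N$ be finite, and let $S$ be an extensive entropy with nested symmetry.
\begin{enumerate}
\item[(i)] If $S$ has local rate $o(\eps\log^2(1/\eps))$ under $Q$, then there is $c\in\R^N$ such that, on all step PDFs,
\begin{equation}\label{eq:shannon}
S=c_1H_1+\dots+c_NH_N.
\end{equation}
\item[(ii)] If Eq.~(\ref{eq:shannon}) holds with $c\ne0$, and $\rho$ is the indicator of $[0,1]^N$, then for all $r>0$ and $A>1$,
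\[
\liminf_{\eps\to0}\frac{\omega_{\rho,r,A}(\eps)}{\eps\log(1/\eps)}>0.
\]
\end{enumerate}
In particular, $S$ has local rate $o(\eps\log(1/\eps))$ under $Q$ only if $S=0$.
\end{theorem}

\begin{proof}
Part (i) is proved in Appendix \ref{sec:profiles}--\ref{sec:induction}. For part (ii), take $t\in\R^N$ and $0<\eta<1$. Let $\sigma$ equal $1$ on $[0,1-\eta]\times[0,1]^{N-1}$, equal $e^{t_1+\dots+t_N}$ on
\[
[-\eta e^{-t_1},0]\times[0,e^{-t_2}]\times\dots\times[0,e^{-t_N}],
\]
and vanish elsewhere. Direct integration gives
\begin{equation}\label{eq:test}
\|\sigma-\rho\|_1=2\eta,\qquad H_k[\sigma]=-\eta t_k,\qquad N_{\q}[\sigma]=1-\eta+\eta e^{\ell_{\q}(t)},
\end{equation}
where $\ell_{\q}(t)=\sum_k(q_1\cdots q_N-q_1\cdots q_{k-1})t_k$.

Choose $K>0$ with $\ell_{\q}(t)\le K|t|$ for $\q\in Q$. Take $\eta=\eps/2$, and take $t$ parallel to $c$ with $|t|=\log(1/\eps)/(2K)$. Then $N_{\q}[\sigma]\le1+\sqrt\eps\le A$ for small $\eps$. Moreover $\rho\in\cK_A$ and $|S[\sigma]-S[\rho]|=|c|\,\eps\log(1/\eps)/(4K)$.
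\end{proof}

\begin{remark}
Suppose that $S$ is as in the theorem but is not of the form (\ref{eq:shannon}). Part (i) gives $\rho$ and $A$ such that, for every $r>0$,
\[
\limsup_{\eps\to0}\frac{\omega_{\rho,r,A}(\eps)}{\eps\log^2(1/\eps)}>0.
\]
This applies to every GRE, since by Eq.~(\ref{eq:test}) it is not linear in $\eta$.
\end{remark}

\subsection{Both thresholds are attained}

Let $Q_0$ consist of the $2N$ vectors that have one entry $w\in\{1/2,3/2\}$ and all other entries $1$. The corresponding conditions bound $Z_w[\rho_{(k)}]$. For $N\ge2$, let $Q_1$ consist of the two vectors $(1/w,1,\dots,1,w)$ with the same values of $w$.

Write $a=\rho_{(1)}$, and let $\rho_{x_1}=\rho(x_1,\cdot)/a(x_1)$ be the conditional PDF. We use the varentropy $V$ and, for $N\ge2$ and $s>0$, its exponential averages:
\[
V[\rho]=\int\rho\log^2\rho-S_{cl}[\rho]^2,\qquad V_s[\rho]=-\log\int a(x_1)\,e^{-sV[\rho_{x_1}]}\,dx_1.
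\]
They are extensive, because variances add, and they have nested symmetry. They are nonzero but vanish on the uniform PDFs of boxes. Hence they are not of the form (\ref{eq:shannon}).

\begin{proposition}\label{prop:upper}
The following bounds on the error hold uniformly on each class $\cK_A$.
\begin{enumerate}
\item[(i)] Under $Q_0$, the error of $H_k$ is $O(\eps\log(1/\eps))$ and that of $V$ is $O(\eps\log^2(1/\eps))$.
\item[(ii)] For $N\ge2$, under $Q_1$, the error of each $V_s$ is $O(\eps\log^2(1/\eps))$. The entropies $V_s$, $s>0$, are linearly independent.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{sec:upper}. Bounds of order $\eps\log(1/\eps)$ for the BSE are familiar, see for example \cite{Winter}. We include one to show that Theorem \ref{thm:main} is sharp.

It follows that, under $Q_0$, the extensive entropies with nested symmetry and local rate $o(\eps\log^2(1/\eps))$ form a space of dimension exactly $N$. For $N\ge2$ the same holds under $Q_0\cup Q_1$, and replacing $o$ by $O$ then makes the dimension infinite.

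\subsection{Counter examples to weaker hypotheses}

\paragraph{Counter example 1, a single stabilizing bound.}
It is not enough to assume the rate for one value of $A$. Fix $A$, take $Q=Q_0$, and put
\[
S[\rho]=-\int_0^{1/(8A)}\log|Z_{1+i\lambda}[\rho]|\,d\lambda.
\]
For a step PDF, $Z_w$ is entire and $Z_1=1$, so the integral converges. This entropy is extensive and has nested symmetry. It is positive when $\rho$ takes two different positive values. On $\cK_A$ we have
\[
|Z_{1+i\lambda}-1|\le\lambda\int\rho|\log\rho|\le4A\lambda\le\tfrac12.
\]
Since
\begin{equation}\label{eq:power}
|x^{1+i\lambda}-y^{1+i\lambda}|\le\sqrt{1+\lambda^2}\,|x-y|\qquad(x,y\ge0),
\end{equation}
$S$ is Lipschitz on this one class $\cK_A$.

\paragraph{Counter example 2, discrete distributions.}
The Lebesgue measure cannot be replaced by the counting measure. For discrete distributions the RE $-\log\sum_jp_j^2$ is locally Lipschitz in $l^1$.

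\section{A locally Lipschitz entropy with product symmetry}\label{sec:example}

Let $N\ge2$ and write $x=x_1$, $y=(x_2,\dots,x_N)$. Continuity without stabilizing conditions is already available in this setting. The R\'enyi divergence of order $\alpha\in(0,1)$ between $\rho$ and the product of its two marginals is extensive and $L^1$ continuous \cite{EH}. However, it can change by order $\eps^\alpha$ when mass $\eps$ is placed in an empty cell.

To reach order $\eps$ we return to the kernel $\rho^{1+i\lambda}$ of Counter example 1. Its integral can vanish, so we replace the integral by a multiplicative norm. For complex $K\in L^1(\Omega)$ put
\[
\gamma(K)=\sup\left|\iint K(x,y)\,\langle u(x),v(y)\rangle\,dx\,dy\right|.
\]
The supremum is over all $m$ and all measurable maps $u,v$ into the unit ball of $\mathbb{C}^m$. This is a seminorm with $\gamma(K)\le\|K\|_1$. It is a norm, since a kernel whose integral over every rectangle is zero vanishes.

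For real matrices the next lemma is in \cite{CSUU,LSS}. We give the standard duality proof for complex kernels.

\begin{lemma}\label{lem:mult}
$\gamma(K\otimes K')=\gamma(K)\gamma(K')$.
\end{lemma}

\begin{proof}
Tensor products of the vectors give $\ge$. For the converse we may assume, by density, that the kernels are step functions. Averaging $u$ and $v$ over the cells replaces $K$ by the finite matrix $(K_{ij})$ of its cell integrals.

For arbitrary vectors $u_i,v_j$ consider the function
\[
(i,j)\longmapsto\frac{\gamma(K)}2\bigl(|u_i|^2+|v_j|^2\bigr)-\operatorname{Re}\sum_{k,l}K_{kl}\langle u_k,v_l\rangle.
\]
These functions form a convex cone, as direct sums of the vectors show. None of them is negative everywhere, by the definition of $\gamma$. By separation, some probability distribution on the pairs $(i,j)$ gives all of them a nonnegative mean. If $p,p'$ are its marginals, then for scalars $u_i,v_j$,
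\[
\operatorname{Re}\sum_{i,j}K_{ij}u_i\bar v_j\le\frac{\gamma(K)}2\Bigl(\sum_ip_i|u_i|^2+\sum_jp'_j|v_j|^2\Bigr).
\]
Hence $K_{ij}=(p_ip'_j)^{1/2}W_{ij}$ for a matrix $W$ of operator norm at most $\gamma(K)$.

Conversely, any factorization of this form with probability vectors $p,p'$ gives $\gamma(K)\le\|W\|$, by summing over the coordinates of the vectors. The tensor product of two such factorizations is again one, and operator norms multiply.
\end{proof}

\begin{theorem}\label{thm:example}
Let $N\ge2$ and let $\lambda\ne0$ be real. The functional
\[
E_\lambda[\rho]=-\log\gamma\bigl(\rho^{1+i\lambda}\bigr)
\]
is finite and nonnegative on all PDFs. It is extensive, has product symmetry, and is not identically zero on step PDFs. For all PDFs $\rho,\sigma$ on the same phase space,
\begin{equation}\label{eq:lip}
\bigl|e^{-E_\lambda[\rho]}-e^{-E_\lambda[\sigma]}\bigr|\le\sqrt{1+\lambda^2}\,\|\rho-\sigma\|_1.
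\end{equation}
In particular, $E_\lambda$ is Lipschitz in an $L^1$ neighborhood of every PDF.
\end{theorem}

\begin{proof}
The kernel $\rho^{1+i\lambda}$ has $L^1$ norm $1$, so $0<\gamma(\rho^{1+i\lambda})\le1$. Extensivity follows from Lemma \ref{lem:mult}. A product map only changes the choice of $u$ and $v$. Eq.~(\ref{eq:lip}) follows from Eq.~(\ref{eq:power}) and $\gamma\le\|\cdot\|_1$.

Now take a step PDF supported on a $2\times2$ array of cells, with values proportional to $e^{\pi/\lambda},1,1,1$. Up to a common factor, the phases of $\rho^{1+i\lambda}$ form the matrix $\left(\begin{smallmatrix}-1&1\\1&1\end{smallmatrix}\right)$. The supremum defining $\gamma$ involves four vectors, so it is attained. If it were $1$, the matrix $\langle u_i,v_j\rangle$ would be a unimodular multiple of this phase matrix. All four vectors would then be parallel, and the matrix would have rank one. It has rank two, so $E_\lambda[\rho]>0$.
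\end{proof}

\begin{remark}
The functional $E_\lambda$ vanishes when $x$ and $y$ are independent, so it measures interaction between the variables. Its local Lipschitz constant depends on $E_\lambda[\rho]$. We do not claim a constant that is uniform on $\cK_A$. For $N=1$, Theorem \ref{thm:main} excludes any nonzero symmetric extensive entropy that is locally Lipschitz.
\end{remark}

\section{Conclusions}

Among nonzero extensive entropies with nested symmetry, no finite list of GRE bounds gives a local rate better than $\eps\log(1/\eps)$. Only combinations of conditional BSEs have local rate $o(\eps\log^2(1/\eps))$. With product symmetry and $N\ge2$, local Lipschitz stability is possible without stabilizing conditions.

Two questions are not settled here. The first is whether Theorem \ref{thm:main}(i) remains true when errors are measured only from a fixed exact PDF, rather than between any two PDFs near it. The second is whether a nonzero extensive entropy with product symmetry can be Lipschitz uniformly on each class $\cK_A$.

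\section{Appendix}\label{sec:app}

\subsection{The semigroup of profiles}\label{sec:profiles}

We define commutative semigroups $G_N$ with unit recursively. Let $G_0=\{1\}$. For $N\ge1$ let $\Lambda=\R\times G_{N-1}$, with product $(t,g)(t',g')=(t+t',gg')$. Let $G_N$ be the set of finitely supported probability measures on $\Lambda$, with convolution as the product. We identify $h\in\Lambda$ with the point mass at $h$, and write $\hat g=(0,g)$ for $g\in G_{N-1}$.

The \emph{profile} $[\rho]\in G_N$ of a step PDF is the law of $(\log a(x_1),[\rho_{x_1}])$ under $a(x_1)dx_1$. For $N=1$ the second component is $1$. By induction, $[\rho\otimes\sigma]=[\rho][\sigma]$.

Every $\nu\in G_N$ is the profile of a step PDF on $\R^N$. For the points $h=(t,g)$ of its support, take disjoint intervals of lengths $\nu(h)e^{-t}$. Over each interval, let the section be $e^t$ times a step PDF with profile $g$.

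Triangular maps preserve profiles and $L^1$ distances. We need the converse.

\begin{lemma}\label{lem:profile}
If $[\rho]=[\sigma]$, then $\rho=\sigma\circ\Phi$ for a triangular map $\Phi$ such that $f\circ\Phi$ is a step function whenever $f$ is.
\end{lemma}

\begin{proof}
For each $h=(t,g)$, the sets of $x_1$ that produce $h$ for $\rho$ and for $\sigma$ have the same measure $[\rho](h)e^{-t}$. The two remaining sets have infinite measure. Measurable subsets of Euclidean spaces with equal measure are isomorphic as measure spaces, so some $\Phi_1$ matches all these sets.

Only finitely many pairs of sections $\rho(x_1,\cdot)$, $\sigma(\Phi_1(x_1),\cdot)$ occur. For each nonzero pair, use the map of the remaining variables given by induction. For the zero pair, use any product map. There are finitely many pieces, so step functions are preserved.
\end{proof}

Thus an extensive entropy with nested symmetry is a function $S$ on $G_N$ with $S(\nu\nu')=S(\nu)+S(\nu')$. We call such a function \emph{additive}. Put $\q'=(q_2,\dots,q_N)$, with $N_{\q'}=1$ when $N=1$. Then
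\begin{align}
N_{\q}(\nu)&=\sum_{(t,g)}\nu(t,g)\,e^{(q_1\cdots q_N-1)t}N_{\q'}(g)^{q_1},\label{eq:Nprofile}\\
H_k(\nu)&=-\sum_h\nu(h)\tau_k(h),\label{eq:Hprofile}
\end{align}
where $\tau(t,g)=(t,-H_1(g),\dots,-H_{N-1}(g))$ is an additive map $\Lambda\to\R^N$.

Let $\cA$ be the convolution algebra of finitely supported complex measures on $\Lambda$, and let $\cA_+$ be the cone of nonnegative ones. For $\mu\in\cA_+$ let $|\mu|$ be its mass, and define its \emph{size} by
\[
\|\mu\|=\max\bigl(|\mu|,\ \max_{\q\in Q}N_{\q}(\mu)\bigr).
\]
Here $N_{\q}$ is extended linearly by Eq.~(\ref{eq:Nprofile}). It is multiplicative, so the size is subadditive and submultiplicative. For $\mu\ne0$ we set $S(\mu)=S(\mu/|\mu|)$.

Let $d(\nu,\nu')$ be the infimum of $\|\rho-\rho'\|_1$ over step PDFs with these profiles on a common phase space. By Lemma \ref{lem:profile}, one of the two PDFs can be prescribed in advance. Hence $d$ satisfies the triangle inequality. For probability weights $p_i$ and $\kappa\in G_N$ we also have
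\begin{gather}
d\Bigl(\sum p_i\nu_i,\sum p_i\nu_i'\Bigr)\le\sum p_i\,d(\nu_i,\nu_i'),\label{eq:convex}\\
d(\nu\kappa,\nu'\kappa)\le d(\nu,\nu'),\qquad d(\hat g,\hat g')\le d(g,g').\label{eq:contract}
\end{gather}
For Eq.~(\ref{eq:convex}), represent the $i$th pair on $\R^N$ and compress the variable $x_1$ by the factor $p_i$, keeping the values. Then move the pairs to disjoint sets of $x_1$ and add them. For Eq.~(\ref{eq:contract}), take the tensor product with a PDF of profile $\kappa$, or multiply by $1_{[0,1]}(x_1)$.

Since $d\le2$, Eq.~(\ref{eq:convex}) gives
\begin{equation}\label{eq:tv}
d(\nu,\nu')\le\sum_h|\nu(h)-\nu'(h)|.
\end{equation}
In particular, adding $\mu\in\cA_+$ to a nonnegative measure of mass at least $1$ moves its normalization by at most $2|\mu|$.

Because representatives can be chosen one after another, the hypothesis of Theorem \ref{thm:main}(i) implies the following property.

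\medskip\noindent\textbf{(H)} \emph{For every $\nu_0\in G_N$ and $A\ge1$ there is $r>0$ such that $\omega(\eps)=o(\eps\log^2(1/\eps))$. Here $\omega(\eps)$ is the supremum of $|S(\nu)-S(\nu')|$ over profiles of size at most $A$, within distance $r$ of $\nu_0$, with $d(\nu,\nu')\le\eps$.}
\medskip

By decreasing $r$ we may assume that $\omega(\eps)\le\eps^{3/4}$ for all $\eps>0$. In the next two subsections $S$ is additive and satisfies (H).

\subsection{Linearization on the ring of fractions}

Let $\cB$ be the ring of fractions $\mu/\nu$ with $\mu\in\cA$ and $\nu\in G_N$. As usual, $\mu/\nu=\mu'/\nu'$ means that $\mu\nu'\kappa=\mu'\nu\kappa$ for some $\kappa\in G_N$. Every nonzero element of $\cA_+$ is invertible in $\cB$.

Call a family in $\cB$ \emph{bounded} if its members can be written as $\mu/\nu$, with $\nu\in G_N$, all supports in one finite set, and bounded coefficients. Sums and products of bounded families are bounded.

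\begin{proposition}\label{prop:T}
There is a linear functional $T$ on $\cB$, real on fractions with real numerators, with the following properties.
\begin{enumerate}
\item[(a)] $T$ is bounded on every bounded family.
\item[(b)] If $b\in\cB$ and $u$ is invertible in $\Lambda$, then $T(bu^n)=o(n^2)$ as $n\to\pm\infty$.
\item[(c)] For every $\nu_0\in G_N$ and $A\ge1$ there is $r>0$ such that
\[
T\Bigl(\frac{\mu-\mu'}{\nu}\Bigr)=o\bigl(\delta\log^2(1/\delta)\bigr)\qquad(\delta\to0),
\]
uniformly over $\mu,\mu',\nu\in G_N$ of size at most $A$ with $d(\nu,\nu_0)<r$ and $d(\mu,\mu')\le\delta$.
\item[(d)] For $\nu\in G_N$ and $\nu_s=1-s+s\nu$,
\[
S(\nu)=\int_0^1T\Bigl(\frac{\nu-1}{\nu_s}\Bigr)ds.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Construction.} Fix $\nu_0$ and $A$. Apply (H) at $\nu_0$ and at $\nu_0^2$ with the bound $4A^2$, and let $\omega$ be the larger of the two moduli. Consider $\nu\in G_N$ and $\mu,\mu'\in\cA_+$ with
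\begin{equation}\label{eq:range}
\|\nu\|,\|\mu\|,\|\mu'\|\le A,\qquad d(\nu,\nu_0)<r,\qquad|\mu|,|\mu'|<r,
\end{equation}
where $r$ is small. Put $F_\nu(\mu)=S(\nu+\mu)-S(\nu)$, so that $|F_\nu(\mu)|\le\omega(2|\mu|)$. We use the identity
\[
(\nu+\mu)(\nu+\mu')=\nu(\nu+\mu+\mu')+\mu\mu'.
\]
The normalizations of $(\nu+\mu)(\nu+\mu')$ and $\nu(\nu+\mu+\mu')$ have size at most $4A^2$. They lie within $O(r)$ of $\nu_0^2$, and within $2|\mu||\mu'|$ of each other. Additivity and (H) give
\begin{equation}\label{eq:almost}
|F_\nu(\mu)+F_\nu(\mu')-F_\nu(\mu+\mu')|\le2(|\mu||\mu'|)^{3/4}.
\end{equation}
In particular,
\[
|2^{j+1}F_\nu(2^{-j-1}\mu)-2^jF_\nu(2^{-j}\mu)|\le2^{-(j+1)/2}|\mu|^{3/2}.
\]
Hence $D_\nu(\mu)=\lim_j2^jF_\nu(2^{-j}\mu)$ exists, and under Eq.~(\ref{eq:range}),
\begin{equation}\label{eq:D}
|F_\nu(\mu)-D_\nu(\mu)|\le3|\mu|^{3/2},\qquad|D_\nu(\mu)|\le\omega(2|\mu|)+3|\mu|^{3/2}.
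\end{equation}

Taking $\nu_0=\nu$, $A\ge\|\nu\|$ and $j$ large shows that the limit exists for all $\nu\in G_N$ and $\mu\in\cA_+$. By Eq.~(\ref{eq:almost}), $D_\nu(\mu+\mu')=D_\nu(\mu)+D_\nu(\mu')$. The function $s\mapsto D_\nu(s\mu)$ is bounded near $0$, so it is linear. Thus $D_\nu$ extends to a complex linear functional on $\cA$.

Additivity of $S$ gives $D_{\nu\kappa}(\mu\kappa)=D_\nu(\mu)$ for $\kappa\in G_N$. Therefore $T(\mu/\nu)=D_\nu(\mu)$ is well defined and linear on $\cB$. Also $T(1)=D_\nu(\nu)=0$.

\emph{Proof of (a).} The probability measures on a fixed finite subset of $\Lambda$ form a compact simplex on which the size is bounded. Fix $h\in\Lambda$ and apply Eq.~(\ref{eq:D}) to $\mu=sh$ with a small $s>0$. Together with Eq.~(\ref{eq:tv}), this shows that $\nu\mapsto D_\nu(h)$ is locally bounded on the simplex. It is therefore bounded there, and (a) follows by linearity.

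Property (a) gives a \emph{differentiation rule}. Let $x(z)\in\cB$ be an affine function of real or complex parameters, and suppose that its inverses form a bounded family. We have
\[
x(z')^{-1}-x(z)^{-1}=-\bigl(x(z')-x(z)\bigr)x(z)^{-1}x(z')^{-1}.
\]
This identity and (a) show that $T(b\,x(z)^{-k})$ is continuous and can be differentiated under $T$ any number of times. Each derivative is bounded. For a complex parameter the function is holomorphic.

\emph{Proof of (b).} By linearity we may take $b=h/\nu$ with $h\in\Lambda$. Choose $K>0$ with $\|hu^n\|\le e^{K(1+|n|)}$ for all $n\in\mathbb{Z}$, and put $s=e^{-K(1+|n|)}$. For large $|n|$, Eq.~(\ref{eq:D}) applies to $\mu=shu^n$. It gives
\[
|T(bu^n)|\le\omega(2s)/s+3s^{1/2}=o(n^2).
\]

\emph{Proof of (c).} Put $s=\delta^2$. By Eq.~(\ref{eq:convex}), the normalizations of $\nu+s\mu$ and $\nu+s\mu'$ are within distance $\delta^3$. For small $\delta$, (H) and Eq.~(\ref{eq:D}) give
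\[
|D_\nu(\mu-\mu')|\le\delta^{-2}\omega(\delta^3)+6\delta=o\bigl(\delta\log^2(1/\delta)\bigr).
\]

\emph{Proof of (d).} The function $s\mapsto S(\nu_s)$ is continuous on $[0,1]$ by (H), and it vanishes at $0$. For $s<1$ and small $\eta>0$, the measure $\nu_{s+\eta}$ is proportional to $\nu_s+\eta\nu/(1-s-\eta)$. By Eq.~(\ref{eq:D}), the right derivative is
\[
\frac{D_{\nu_s}(\nu)}{1-s}=\frac{D_{\nu_s}(\nu-\nu_s)}{1-s}=D_{\nu_s}(\nu-1).
\]
It is continuous in $s$ by the differentiation rule. Integration gives (d).
\end{proof}

\subsection{Logarithms and resolvents}

For $b\in\cB$ and $\nu\in G_N$ define
\[
L_b(\nu)=\int_0^1T\Bigl(\frac{b(\nu-1)}{\nu_s}\Bigr)ds.
\]
Formally this is $T(b\log\nu)$. We also use the ideal
\[
J=\{x\in\cB:\ T(bx)=0\text{ for all }b\in\cB\}.
\]

\begin{lemma}\label{lem:L}
The function $L_b$ is additive on $G_N$, and
\begin{equation}\label{eq:Ldiff}
L_b(\nu')-L_b(\nu)=\int_0^1T\Bigl(\frac{b(\nu'-\nu)}{(1-s)\nu+s\nu'}\Bigr)ds.
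\end{equation}
\end{lemma}

\begin{proof}
On the triangle $z_1,z_2\ge0$, $z_1+z_2\le1$, put $x=1+z_1(\nu-1)+z_2(\nu'-1)\in G_N$. Consider the form
\[
T\Bigl(\frac{b(\nu-1)}x\Bigr)dz_1+T\Bigl(\frac{b(\nu'-1)}x\Bigr)dz_2.
\]
It is closed, since both cross derivatives equal $-T(b(\nu-1)(\nu'-1)/x^2)$. Green's theorem gives Eq.~(\ref{eq:Ldiff}). Replacing $\nu'$ by $\nu\nu'$ and cancelling $\nu$ gives additivity.
\end{proof}

The next lemma says that an element with zero logarithm equals $1$ modulo $J$.

\begin{lemma}\label{lem:log}
If $u\in G_N$ and $L_b(u)=0$ for all $b\in\cB$, then $u-1\in J$.
\end{lemma}

\begin{proof}
Put $v=(u-1)/(u+1)$. For $|z|\le1$,
\[
(u+1)^2(1-zv)(1-\bar zv)=|1-z|^2u^2+2(1-|z|^2)u+|1+z|^2.
\]
The right side is a nonnegative measure of mass $4$. Hence the inverses $(1-zv)^{-1}$ exist and form a bounded family.

Fix $b$ and put $m_n=T(bv^n)$. By the differentiation rule, $T(b/(1-zv))=\sum_nm_nz^n$ is holomorphic in the unit disc and has bounded third derivative. Therefore $m_n=O(n^{-3})$.

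Substitute $s=(1+\xi)/2$ in the definition of $L_{bv^n}(u)$. For every $n\ge0$ we obtain
\begin{equation}\label{eq:system}
0=\int_{-1}^1T\Bigl(\frac{bv^{n+1}}{1+\xi v}\Bigr)d\xi=2\sum_{j\ge0}\frac{m_{n+2j+1}}{2j+1}.
\end{equation}
The function
\[
\psi(z)=\sum_{j\ge0}\frac{z^{2j}}{2j+1}=\int_0^1\frac{d\xi}{1-\xi^2z^2}
\]
has real part at least $1/2$ in the disc. So $1/\psi(z)=\sum_ne_nz^n$ with $|e_n|\le2$. Multiply Eq.~(\ref{eq:system}) by $e_n$ and sum over $n$. The double series converges absolutely, because $\sum_kk|m_k|<\infty$, and its value is $2m_1$. Thus $T(bv)=0$ for every $b$, and $u-1=(u+1)v\in J$.
\end{proof}

The following is the form of the Gelfand--Hille theorem that we need.

\begin{lemma}\label{lem:GH}
If $u$ is invertible in $\Lambda$, then $(u-1)^2\in J$.
\end{lemma}

\begin{proof}
Fix $b\in\cB$ and put $y_n=T(bu^n)$ for $n\in\mathbb{Z}$. Let $\zeta\ne1$ lie on the unit circle. There is $k\ge1$ with $\operatorname{Re}\zeta^k<0$. For $z$ near $\zeta$, the measure
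\[
(u^k-z^k)(u^k-\bar z^k)=u^{2k}-2\operatorname{Re}(z^k)u^k+|z|^{2k}
\]
is nonnegative and has mass at least $1$. Its factor $u-z$ is therefore invertible in $\cB$, and the inverses form a bounded family. So $R(z)=T(b/(u-z))$ is holomorphic near every point of the circle other than $1$.

Where $R$ is defined, we have
\[
R(z)=-\sum_{n\ge0}y_nz^{-n-1}\quad(|z|>1),\qquad R(z)=\sum_{n<0}y_nz^{-n-1}\quad(|z|<1).
\]
Indeed, the remainders of the finite geometric sums are $z^{-m}T(bu^m/(u-z))$. They tend to zero as $m\to+\infty$ and $m\to-\infty$ respectively, by Proposition \ref{prop:T}(b). Consequently
\[
\sum_{n\in\mathbb{Z}}y_n\,\xi^{|n+1|}e^{-i(n+1)\theta}=R(\xi e^{i\theta})-R(e^{i\theta}/\xi)\longrightarrow0\qquad(\xi\uparrow1),
\]
locally uniformly for $e^{i\theta}\ne1$.

The $y_n$ have polynomial growth, so the left side converges to the distribution $\sum_ny_ne^{-i(n+1)\theta}$ on the circle. This distribution is supported at $\theta=0$. It is thus a finite combination of derivatives of the Dirac measure, and $y_n$ is a polynomial in $n$. Since $y_n=o(n^2)$, the degree is at most one. Hence $T(b(u-1)^2)=y_2-2y_1+y_0=0$.
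\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(i)}\label{sec:induction}

We prove by induction on $N$ that every additive $S:G_N\to\R$ satisfying (H), for any finite $Q$, has the form (\ref{eq:shannon}). For $N=0$ the only additive function is zero. Let $N\ge1$, and construct $T$, $L_b$ and $J$ from $S$.

\paragraph{Passing to $N-1$ variables.}
Take $b=h/\nu$ with $h\in\Lambda$ and $\nu\in G_N$. By Lemma \ref{lem:L}, $S_b(g)=L_b(\hat g)$ is a real additive function on $G_{N-1}$, and
\[
S_b(g')-S_b(g)=\int_0^1T\Bigl(\frac{h\hat g'-h\hat g}{\nu\,((1-s)\hat g+s\hat g')}\Bigr)ds.
\]
We check that $S_b$ satisfies (H) for $Q'=\{\q':\q\in Q\}$. Let $g,g'$ have bounded size with respect to $Q'$ and lie within distance $r$ of a fixed $g_0$. By Eq.~(\ref{eq:Nprofile}), the profiles $h\hat g$, $h\hat g'$ and the denominator have bounded size with respect to $Q$. By Eqs.~(\ref{eq:convex}) and (\ref{eq:contract}), the denominator is within distance $r$ of $\nu\hat g_0$, and $d(h\hat g,h\hat g')\le d(g,g')$. For small $r$, Proposition \ref{prop:T}(c) gives the required estimate.

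By induction, $S_b$ is a combination of $H_1,\dots,H_{N-1}$. The fractions $h/\nu$ span $\cB$. Thus, if all conditional BSEs of $g$ vanish, then $L_b(\hat g)=0$ for every $b\in\cB$. Lemma \ref{lem:log} now gives
\begin{equation}\label{eq:kernel}
u-1\in J\qquad\text{for every }u\in\Lambda\text{ with }\tau(u)=0.
\end{equation}

\paragraph{Reduction to boxes.}
For $t\in\R^N$, the uniform PDF on a box with sides $e^{-t_1},\dots,e^{-t_N}$ has as its profile a point mass $\beta(t)\in\Lambda$. We have $\beta(0)=1$, $\beta(t+t')=\beta(t)\beta(t')$ and $\tau(\beta(t))=t$. For $h\in\Lambda$, apply Eq.~(\ref{eq:kernel}) to $u=h\beta(-\tau(h))$. This gives
\begin{equation}\label{eq:box}
h\equiv\beta(\tau(h))\pmod J.
\end{equation}
Each $\beta(t)$ is invertible in $\Lambda$. By Lemma \ref{lem:GH}, it follows that $(h-1)^2\in J$ for every $h\in\Lambda$.

Put $x=h-1$ and $x'=h'-1$. Then
\[
0\equiv(hh'-1)^2=(x+x'+xx')^2\equiv2xx'\pmod J.
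\]
Hence $(\nu-1)^2\in J$ for every $\nu\in G_N$.

\paragraph{Identification of $S$.}
We have
\[
\frac{\nu-1}{\nu_s}=\nu-1-\frac{s(\nu-1)^2}{\nu_s}\equiv\nu-1\pmod J.
\]
By Proposition \ref{prop:T}(d), $S(\nu)=T(\nu-1)$. Eq.~(\ref{eq:box}) then gives
\[
S(\nu)=\sum_h\nu(h)\,S\bigl(\beta(\tau(h))\bigr).
\]
The function $t\mapsto S(\beta(t))$ is additive on $\R^N$. It is continuous at $0$ by (H), since the uniform PDFs of the boxes converge in $L^1$ to that of the unit cube and have bounded size. So it equals $-c\cdot t$ for some $c\in\R^N$. By Eq.~(\ref{eq:Hprofile}), $S=\sum_kc_kH_k$. This completes the proof.

\subsection{Proof of Proposition \ref{prop:upper}}\label{sec:upper}

Here $C$ denotes absolute constants. Let $f,f'$ be PDFs for which $Z_{1/2}$ and $Z_{3/2}$ are at most $B$, where $B\ge2$. Suppose that $\|f-f'\|_1\le\delta\le2$. We claim that, for $j=1,2$,
\begin{equation}\label{eq:moment}
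\Bigl|\int f\log^jf-\int f'\log^jf'\Bigr|\le C\delta\log^j(eB/\delta).
\end{equation}
For $0\le y<x$, the mean of $\log^j(x/\xi)$ over $\xi\in[y,x]$ is at most $j!$. Integrating the derivative of $\xi\log^j\xi$ therefore gives, with $M=\max(f,f')$,
\[
|f\log^jf-f'\log^jf'|\le C|f-f'|\,(1+|\log M|)^j.
\]
Put $R=4\log(eB/\delta)$. The region $|\log M|\le R$ contributes at most $C\delta R^j$. Elsewhere the right side is at most $Ce^{-R/4}(M^{1/2}+M^{3/2})$, whose integral is at most $C\delta$. This proves Eq.~(\ref{eq:moment}).

Jensen's inequality gives $|S_{cl}[f]|\le2\log B$, and likewise for $f'$. Hence
\begin{equation}\label{eq:V}
|V[f]-V[f']|\le C\delta\log^2(eB/\delta).
\end{equation}
Part (i) follows from Eqs.~(\ref{eq:moment}) and (\ref{eq:V}), because taking marginals does not increase the $L^1$ distance.

For part (ii), let $\rho,\rho'\in\cK_A$ have first marginals $a,a'$, and let $\|\rho-\rho'\|_1\le\eps<1$. Where $m=\min(a,a')$ is positive, put
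\[
\delta(x)=\|\rho_x-\rho'_x\|_1,\qquad W(x)=\sum_{w=1/2,\,3/2}\bigl(Z_w[\rho_x]^{1/w}+Z_w[\rho'_x]^{1/w}\bigr).
\]
We have $W\ge2$, since $Z_{1/2}Z_{3/2}\ge1$. The conditions $Q_1$ give $\int mW\le4A$. The identity $a(\rho_x-\rho'_x)=\rho-\rho'+(a'-a)\rho'_x$ gives $\int m\delta\le2\eps$.

Apply Eq.~(\ref{eq:V}) with $B=W^{3/2}$, and separate the cases $\delta/W\ge\eps^2$ and $\delta/W<\eps^2$. We obtain
\[
|V[\rho_x]-V[\rho'_x]|\le C\delta\log^2(eW/\delta)\le C\delta\log^2(e/\eps^2)+C\eps W.
\]
Since $V\ge0$, it follows that
\[
\bigl|e^{-V_s[\rho]}-e^{-V_s[\rho']}\bigr|\le\eps+s\int m\,|V[\rho_x]-V[\rho'_x]|\,dx=O\bigl(\eps\log^2(1/\eps)\bigr).
\]
By Markov's inequality, $\sum_wZ_w[\rho_x]^{1/w}\le4A$ on a set of $x$ of probability at least $1/2$. On this set $V[\rho_x]\le C(Z_{1/2}[\rho_x]+Z_{3/2}[\rho_x])$ is bounded in terms of $A$. So $e^{-V_s}$ is bounded away from zero on $\cK_A$, and the estimate passes to $V_s$.

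Finally, take a PDF with two equally likely conditional PDFs, of varentropies $0$ and $v$. Every $v>0$ occurs: give mass $1/2$ to each of the density values $1$ and $e^{2\sqrt v}$. Then $V_s=\log2-\log(1+e^{-sv})$. In a finite linear relation among the $V_s$, the limit $v\to\infty$ shows that the coefficients sum to zero. The leading exponential then shows that the coefficient of the smallest $s$ is zero. Repeating this argument proves linear independence.

\end{document}
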